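# Convergence of Tight Recursive Procedures with Linearly Unstable Traps via Resampling of the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursion $X_{n+1}=X_n-a_nQ(X_n,\xi_n)$ is studied for an arbitrary nonrandom null sequence of gains $a_n\ge0$ with infinite sum. The iterates are assumed bounded in probability, $Q$ is continuous and bounded in its second argument, the inputs converge in distribution, and the mean equation has a compact global attractor. Suppose that every chain recurrent point lies in an asymptotically stable set $S$, or in a linearly unstable set $M$ where $Q$ is smooth and the inputs are exciting. We show that $X_n\to S$ in probability if the covariances of each bounded Lipschitz function of the inputs have a monotone bound $\gamma(k)$ with $\sum\gamma(k)/k<\infty$. The paths themselves need not converge. For a result valid for all gains, the covariance condition is sharp: whenever the series diverges, there is a double well example in which $X_n$ does not even approach the equilibria in probability. If $M$ is empty, no rate is needed, and Kushner's theorem for inputs not depending on the iterates is recovered.

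## 1. Introduction

This paper has two purposes. One is to extend the convergence theorem of Kushner [1, Section 4] to mean equations with unstable as well as stable recurrent sets, without any new restriction on the gains. The other is to find the exact decay of the input covariances which this extension requires.

In [1], the gains need only tend to zero and have an infinite sum. If the iterates are bounded in probability and the mean equation is globally asymptotically stable, they converge in probability to the stable set. With several equilibria, the method gives only the largest bounded invariant set. For $\dot x=x-x^3$ this is $[-1,1]$, although one expects $\{-1,1\}$.

Later work (see [2], [3] for general accounts) reaches the smaller set in three ways.

One way is to prove convergence w.p.1 and then exclude the unstable limits, as in Pemantle [4], Brandière and Duflo [5], Benaïm [3], Mertikopoulos et al. [6], and Raimond and Tarrès [7]. See also the recent pathwise approach [8]. The first step restricts the gains. For example, [3] uses $\sum e^{-c/a_n}<\infty$ for all $c>0$, [6] uses powers of $n$, and [9] uses monotone $p$-summable gains. With slower gains the paths can visit every equilibrium infinitely often. It is then trivially true that they do not converge to a trap, and this says nothing about where $X_n$ is.

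A second way is to study time averages [10], or stationary laws for a small constant gain [11], [12]. These do not locate the iterate at a given large time when the gains vary irregularly. A third way is annealing [13], which prescribes the schedule.

Theorem 1 below gives convergence in probability of the iterate itself to the stable set, for every null gain sequence with infinite sum. Besides boundedness in probability and a compact global attractor, it requires that the other recurrent sets be linearly unstable and excited, and that the covariances satisfy $\sum\gamma(k)/k<\infty$. A decay of order $(\log k)^{-1-\epsilon}$ suffices. To our knowledge, the conclusion is new for general gains even when the inputs are independent. Theorem 2 shows that the covariance condition cannot be weakened if all gains and nonstationary inputs are allowed.

Some of our conditions are stronger than those of the martingale results. We take $Q$ bounded in the input, and near the traps we differentiate $Q$ and not only its mean. Inputs generated by feedback from the iterates, as in [1, Section 5], are not treated.

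As in [1], we look back from a late time and use boundedness in probability only at the start of the interval. The interval must now be long enough for escape from the traps, but short enough for averaging to hold throughout. Its construction from the gains, and the resampling of a few inputs inside it, are the main points of the proof. Several other ingredients are borrowed. Chain recurrence is due to Conley [14], and its use for such algorithms to Benaïm [3]. Invariant cones are standard [15]. The observation that two paths separated in an unstable direction cannot both remain near a saddle was used by Jin et al. [16]. The series $\sum\gamma(k)/k$ is familiar from strong laws for correlated variables [17].

Sections 2 and 3 contain the tools, and Section 4 the main result. Section 5 treats a gradient problem with Markov inputs, and Section 6 gives the counterexample.

## 2. Approximate Solutions of the Mean Equation

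The facts in this section are of a standard type. Proofs are included because solutions are not assumed unique. Let $A:R^r\to R^r$ be continuous, and consider

$$\dot x=-A(x).\tag{2.1}$$

Write $N_\delta(S)$ for the open $\delta$-neighborhood of $S$. A nonempty compact set $S$ is *asymptotically stable* if two conditions hold. For each $\eta>0$, all solutions starting close enough to $S$ remain in $N_\eta(S)$. Also, all maximal solutions starting in some neighborhood of $S$ exist on $[0,\infty)$ and tend to $S$. The stability is *global* if this neighborhood is $R^r$.

A continuous function on an interval is an *$\epsilon$-solution* if

$$\Big|x(t)-x(s)+\int_s^tA(x(u))\,du\Big|\le\epsilon\quad\text{for }0\le t-s\le1.$$

Suppose that $x_i(\cdot)$ are uniformly bounded $\epsilon_i$-solutions on $[0,T_i]$, with $\epsilon_i\to0$. By the Arzelà–Ascoli argument, there is a subsequence along which $T_i$ converges in $[0,\infty]$ and the paths, held constant after $T_i$, converge locally uniformly. The limit solves (2.1) on the limiting interval.

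A point $p$ is *chain recurrent* if, for every $\epsilon>0$, some $\epsilon$-solution on an interval of length at least $1/\epsilon$ begins and ends within $\epsilon$ of $p$. Let $\mathcal R$ be the set of these points.

**Lemma 1.**

(a) *Let $S$ be asymptotically stable and $\eta>0$. There are $\delta,\epsilon>0$ such that an $\epsilon$-solution which enters $N_\delta(S)$ remains in $N_\eta(S)$ thereafter.*

(b) *Let $\Sigma$ be globally asymptotically stable. For each $R$ there are $R'$ and $\epsilon>0$ such that $\epsilon$-solutions starting in $\{|x|\le R\}$ remain in $\{|x|\le R'\}$. Also, $\mathcal R\subset\Sigma$.*

(c) *Let $K$ be compact and disjoint from $\mathcal R$. There are $\epsilon>0$ and an integer $\nu$ such that no $\epsilon$-solution lies in $K$ at more than $\nu$ times which are mutually at least one unit apart.*

*Proof.* (a) Decrease $\eta$ so that $N_\eta(S)$ is attracted to $S$. Choose $\delta<\eta/2$ so that solutions starting at distance at most $\delta$ remain in $N_{\eta/2}(S)$. If no $\epsilon$ works, there are $\epsilon_i$-solutions, $\epsilon_i\to0$, whose distance from $S$ goes from $\delta$ to $\eta$ while staying in $[\delta,\eta]$. A limit either reaches distance $\eta$ or stays forever at distance at least $\delta$. Both are impossible.

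(b) Fix $R$ and $\delta>0$. We claim that, for small $\epsilon$, the quantity $t+|x(t)|$ is bounded over all $\epsilon$-solutions on $[0,t]$ which have $|x(0)|\le R$ and avoid $N_\delta(\Sigma)$.

Otherwise, take such paths with $\epsilon_i\to0$ and $T_i+|x_i(T_i)|\to\infty$. For each integer $h>R$, stop them on reaching $\{|x|=h\}$, and extract a diagonal subsequence. If the stopped durations tend to infinity for some $h$, the limit is a solution on $[0,\infty)$ avoiding $N_\delta(\Sigma)$. If not, every such sphere is reached in bounded time, and the limits fit together into an unbounded solution. Both contradict global attraction.

The claim and (a) give the bound $R'$. They also show that, for any $\eta$ and small $\epsilon$, all $\epsilon$-solutions starting in $\{|x|\le R\}$ lie in $N_\eta(\Sigma)$ after a fixed time. Hence $\mathcal R\subset\Sigma$.

(c) Each $p\in K$ has an $\epsilon_p$ for which the definition of recurrence fails. Cover $K$ by finitely many balls $N_{\epsilon_p}(p)$, and let $\epsilon$ be the least radius. The visits of an $\epsilon$-solution to any one ball are confined to a time interval of length $1/\epsilon$. ∎

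## 3. Criteria for Averaging over Long Intervals

Throughout, the gains are nonrandom and satisfy

$$a_n\ge0,\qquad a_n\to0,\qquad\sum a_n=\infty.\tag{3.1}$$

The inputs $\xi_n$ take values in a complete separable metric space $\mathcal Y$. Put $t_n=\sum_{i<n}a_i$, $m(t)=\max\{n:t_n\le t\}$ and $\bar\xi(t)=\xi_{m(t)}$. For an integer $j\ge0$, call $[j,j+1]$ the $j$th *window*, and let

$$\alpha_j=\max\{a_{m(t)}:j\le t\le j+1\}.$$

Then $\alpha_j>0$ and $\alpha_j\to0$. For a bounded Lipschitz function $f:\mathcal Y\to R$, define

$$\gamma_f(k)=\sup_{n\ge0,\ l\ge k}|\mathrm{Cov}(f(\xi_n),f(\xi_{n+l}))|.$$

Two conditions will be used, each for all such $f$:

$$\xi_n\to\xi\ \text{in distribution, and}\ \gamma_f(k)\to0;\tag{3.2}$$

$$\sum_{k\ge1}\gamma_f(k)/k<\infty.\tag{3.3}$$

Let $K\subset R^r$ be compact. Let $H$ be a bounded continuous vector or matrix valued function on $K\times\mathcal Y$, and put $\bar H(x)=EH(x,\xi)$. A measurable path on a subinterval of window $j$ is *$L$-slow* if $|x(u)-x(v)|\le L(|u-v|+\alpha_j)$. The window is *good* for $(H,L,\epsilon)$ if

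$$\Big|\int_s^t[H(x(u),\bar\xi(u))-\bar H(x(u))]\,du\Big|\le\epsilon\tag{3.4}$$

for all $[s,t]\subset[j,j+1]$ and all $L$-slow paths $x:[s,t]\to K$.

**Lemma 2.** *Assume (3.2), and fix $H,L,\epsilon$. There is a nondecreasing function $\Psi$ on $(0,1]$, with $\Psi(0+)=0$, such that each sufficiently late window $j$ is good outside an event $B_j$ with $P(B_j)\le\Psi(\alpha_j)$. Under (3.3), also*

$$\sum_{u=1}^\infty\Psi(e^{-cu})<\infty\quad\text{for all }c>0.\tag{3.5}$$

*Proof.* By treating each component and each sign separately, it suffices to bound the integral from above for scalar $H$. Let $h=H-\bar H$. For $z\in K$, define

$$f_{z,\delta}(y)=\sup\{h(x,y')-\mathrm{dist}(y,y')/\delta:\ x\in K,\ |x-z|\le\delta,\ y'\in\mathcal Y\}.$$

This function is Lipschitz, is bounded by $\sup|h|$, and dominates $h(x,\cdot)$ for $|x-z|\le\delta$. It decreases to $h(z,\cdot)$ as $\delta\downarrow0$. Thus we may choose $\delta(z)$ so that $f_z=f_{z,\delta(z)}$ has $Ef_z(\xi)\le\epsilon/4$. Keep finitely many $z$ whose balls of radius $\delta(z)/2$ cover $K$.

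Divide each window into $N$ equal cells, where $2\sup|h|/N\le\epsilon/4$ and $L/N\le\min_z\delta(z)/4$. For large $j$, an $L$-slow path stays within $\delta(z)$ of a single $z$ on each cell, and $Ef_z(\bar\xi(u))\le\epsilon/2$ on the window. Let $B_j$ be the event that

$$\int_I[f_z(\bar\xi(u))-Ef_z(\bar\xi(u))]\,du>\epsilon/(4N)\tag{3.6}$$

for some $z$ and some cell $I$. Off $B_j$, the complete cells in $[s,t]$ contribute at most $3\epsilon/4$ to the integral in (3.4). The incomplete ones contribute at most $\epsilon/4$.

The integral in (3.6) is a weighted sum of the centered variables $f_z(\xi_n)$. Its weights lie in $[0,\alpha_j]$ and total at most one. Separating the lags below $\lceil\alpha_j^{-1/2}\rceil$ from the others bounds its variance by

$$3\gamma_{f_z}(0)\alpha_j^{1/2}+\gamma_{f_z}(\lceil\alpha_j^{-1/2}\rceil).$$

By Chebyshev's inequality, $\Psi$ can be taken to be a constant times a finite sum of these expressions. Finally, for nonincreasing $\gamma$,

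$$\sum_{u\ge1}\gamma(\lceil e^{cu/2}\rceil)\le\frac2c\int_1^\infty\gamma(\lceil y\rceil)\frac{dy}y,$$

so (3.3) gives (3.5). ∎

We now construct the long intervals. Fix $\beta>0$ and an integer $d\ge0$. For a large integer $\tau$, let $i$ be the largest integer such that

$$i+2+\beta\log^+(1/\alpha_i)\le\tau.\tag{3.7}$$

Put $\tau^-=i-1$, and call $[\tau^-,\tau]$ the *epoch* ending at $\tau$. Every fixed $i$ eventually satisfies (3.7), so $\tau^-\to\infty$ with $\tau$.

**Lemma 3.**

(a) *Under (3.2) and (3.3), $\sum_{\tau^-\le j<\tau}P(B_j)\to0$ as $\tau\to\infty$.*

(b) *For large $\tau$ there is an index $k=k(\tau)$, tending to infinity with $\tau$, such that $a_k>0$ and*

$$a_{k+l}\le2a_k\ \ (|l|\le d),\qquad\tau^-\le t_{k-d},\qquad t_{k+d+1}+\beta\log(1/a_k)\le\tau.\tag{3.8}$$

*Proof.* (a) For $i<j<\tau$, the maximality of $i$ gives $\alpha_j<e^{-(\tau-j-2)/\beta}$. With $\alpha^*=\sup_{j\ge\tau^-}\alpha_j$, the sum is therefore at most

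$$4\Psi(\alpha^*)+\sum_{u\ge1}\min\{\Psi(\alpha^*),\Psi(e^{-u/\beta})\}.$$

This tends to zero by (3.5) and dominated convergence.

(b) Choose $n_0=m(t)$, with $t\in[i,i+1]$, such that $a_{n_0}=\alpha_i$. Let $k$ maximize $a_n2^{-|n-n_0|/(d+1)}$ over all $n$. Then $a_k\ge\alpha_i$, and the first part of (3.8) holds.

For $n$ between $k$ and $n_0$, we have $a_n\le a_k2^{-|n-k|/(d+1)}$. Hence $|t_k-t_{n_0}|\le Ca_k$, with $C$ depending only on $d$. Since the gains are bounded, $k\to\infty$, and so $a_k\to0$. Thus $t_{k-d}$ and $t_{k+d+1}$ lie in $[i-1,i+2]$ for large $\tau$. The rest follows from (3.7). ∎

## 4. The Adaptive Algorithm with Unstable Sets

With gains satisfying (3.1), consider

$$X_{n+1}=X_n-a_nQ(X_n,\xi_n),\qquad X_n\in R^r.\tag{4.1}$$

Let $X^0(\cdot)$ be the piecewise linear interpolation with $X^0(t_n)=X_n$, and put $\bar X(t)=X_{m(t)}$. The following assumptions are always in force.

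**(A1)** The sequence $\{X_n\}$ is bounded in probability.

**(A2)** $Q$ is continuous, and is bounded on $K\times\mathcal Y$ for each compact $K$.

**(A3)** The inputs satisfy (3.2). Put $A(x)=EQ(x,\xi)$.

**(A4)** Some compact set is globally asymptotically stable for (2.1). Moreover, $\mathcal R\subset S\cup M$, where $S$ is asymptotically stable and $M$ is compact, possibly empty.

The next three are needed only if $M$ is not empty.

**(A5)** For an open set $O\supset M$, the derivative $Q_x$ exists and is bounded and continuous on $O\times\mathcal Y$. The set $M$ is invariant under the flow $\phi_t$ of (2.1). There are $T\ge1$ and a continuous family of proper subspaces $V_x$, $x\in M$, with the following properties. Let $\Pi_x$ be the orthogonal projection onto $V_x^\perp$, and let $\Phi_x$ be the derivative of $\phi_T$ at $x$. Then $\Phi_xV_x\subset V_{\phi_T(x)}$, and

$$|\Pi_{\phi_T(x)}\Phi_xv|\ge4\max\{1,\|\Phi_x|_{V_x}\|\}\,|\Pi_xv|\quad\text{for all }v,\tag{4.2}$$

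$$|\Pi_x(y-x)|=o(|y-x|)\quad\text{as }|y-x|\to0,\text{ uniformly for }x,y\in M.\tag{4.3}$$

For an integer $d\ge0$ and $k>d$, let $\mathcal F_k=\sigma(X_0,\xi_n:n<k-d)$ and $\mathcal G_k=\sigma(X_0,\xi_n:|n-k|>d)$. For $x\in M$ and weights $w_l\in[0,2]$ with $w_0=1$, define

$$W_k(x,w)=\sum_{|l|\le d}w_lQ(x,\xi_{k+l}),\qquad\sigma_k^2=\min_{x,w}E\big[\mathrm{Var}(\Pi_xW_k(x,w)\mid\mathcal G_k)\,\big|\,\mathcal F_k\big].$$

The variance of a vector is the sum of the variances of its components. Regular conditional distributions are used, so the expression being minimized is continuous in $(x,w)$.

**(A6)** For some $d$, $\ \lim_{\kappa\downarrow0}\limsup_kP\{\sigma_k<\kappa\}=0$.

**(A7)** The inputs satisfy (3.3).

Assumption (A5), our meaning of linear instability, is a variant of the conditions in [3], [7]. Its dynamical part holds for all large $T$ at an equilibrium where $-A_x$ has an eigenvalue with positive real part. There, $V_x$ is the spectral subspace for the eigenvalues with nonpositive real part. Likewise, it holds for all large $T$ on a periodic orbit with a Floquet multiplier outside the unit circle. Finite disjoint unions of such sets are therefore allowed.

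For i.i.d. inputs independent of $X_0$, (A6) with $d=0$ says only that $\Pi_xQ(x,\xi)$ is nonconstant for each $x\in M$. It also holds, whatever the dependence of the remaining inputs, if $Q$ contains an additive, independent, bounded i.i.d. dither with nonsingular covariance.

We will show that $X^0(\cdot)$ is near $S$ with high probability on every late interval of fixed length. The precise result is (4.9).

Suppose first that $M$ is not empty. The next two steps concern only paths that stay near $M$. For these steps, multiply $Q$ by a smooth function of $x$ with compact support in $O$, equal to one near $M$. Let $L\ge1$ bound the resulting $Q$ and $Q_x$. Good windows will refer to $H=(Q,Q_x)$ on a closed ball containing $M$ in its interior. The radius $\rho$ below is always small enough that the closed $2\rho$-neighborhood of $M$ lies in this ball, and that $Q$ is unaltered on that neighborhood.

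**Separation of two paths.** Fix $\Lambda\ge\max\{1,\max_{x\in M}\|\Phi_x\|\}$, and define the cones

$$C_x=\{v:|v|\le\Lambda|\Pi_xv|\}.$$

Consider two sequences obeying (4.1) with the same inputs for $n\ge n_1$. Put $s_0=t_{n_1}$, and let $\tau\ge s_0$. Let $X^0$ and $X^0+D$ be their linear interpolations, and $\bar X$ and $\bar X+\bar D$ their piecewise constant ones. Assume:

(i) Both paths stay within $2\rho$ of $M$ on $[s_0,\tau]$.

(ii) The interval $[s_0,\tau]$ is covered by windows which are good for $(H,L,\epsilon)$ and have $\alpha_j\le\epsilon$.

(iii) $0<|D(s_0)|\le\delta$, and $D(s_0)\in C_{x_0}$ for some $x_0\in M$ within $2\rho$ of $X^0(s_0)$.

We claim that there are $\delta,\epsilon>0$, independent of the paths and of $s_0,\tau$, such that for all sufficiently small $\rho\le\delta/(12\Lambda)$,

$$\tau-s_0\le T\Big(1+\log\frac{\delta}{|\Pi_{x_0}D(s_0)|}\Big).\tag{4.4}$$

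In proving this, $o(1)$ denotes a quantity tending uniformly to zero with $\delta+\epsilon$. Put $s_i=s_0+iT$. For $i\ge1$, let $x_i$ be a point of $M$ nearest to $X^0(s_i)$. Fix $i$ such that $s_{i+1}\le\tau$ and $|D(s_i)|\le\delta$, and write $s=s_i$. Almost everywhere,

$$\dot D(u)=-G(u)\bar D(u),\qquad G(u)=\int_0^1Q_x(\bar X(u)+\lambda\bar D(u),\bar\xi(u))\,d\lambda.$$

Here $\|G\|\le L$ and $|D-\bar D|\le L\epsilon|\bar D|$. If $L\epsilon\le1/2$, it follows that $|\dot D|\le2L|D|$, and so $|D(u)|\le e^{2LT}|D(s)|$ on $[s,s+T]$.

By (3.4) for $Q$ and Gronwall's inequality, $X^0(u)=\phi_{u-s}(x_i)+o(1)$ on this interval. Each path $\bar X+\lambda\bar D$ is $L$-slow, being a convex combination of $L$-slow paths, and it also equals $\phi_{u-s}(x_i)+o(1)$. Put $G_0(u)=A_x(\phi_{u-s}(x_i))$. By (3.4) for $Q_x$ and the uniform continuity of $A_x$,

$$\Gamma(t):=\int_s^t(G-G_0)\,du=o(1).$$

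Integration by parts now gives

$$D(t)-D(s)+\int_s^tG_0D\,du=-\Gamma(t)D(t)+\int_s^t\Gamma\dot D\,du+\int_s^tG(D-\bar D)\,du=o(1)|D(s)|.$$

Apply Gronwall's inequality again, and note that $x_{i+1}=\phi_T(x_i)+o(1)$. We obtain

$$D(s_{i+1})=\Phi_{x_i}D(s_i)+o(1)|D(s_i)|,\qquad\Pi_{x_{i+1}}=\Pi_{\phi_T(x_i)}+o(1).\tag{4.5}$$

Choose $\delta,\epsilon$ so that both $o(1)$ terms have norm at most $1/(4\Lambda)$.

Suppose also that $v=D(s_i)\in C_{x_i}$. Let $\mu$ be the maximum in (4.2) at $x_i$, and put $p=|\Pi_{\phi_T(x_i)}\Phi_{x_i}v|$. Then $p\ge4\mu|\Pi_{x_i}v|$, so

$$|v|\le\Lambda p/4,\qquad|\Phi_{x_i}v|\le\mu|v|+\Lambda|\Pi_{x_i}v|\le\Lambda p/2.$$

By (4.5),

$$|\Pi_{x_{i+1}}D(s_{i+1})|\ge p-\frac p8-\frac p{16}\ge\frac{3p}4,\qquad|D(s_{i+1})|\le\frac{\Lambda p}2+\frac p{16}\le\frac{3\Lambda p}4.$$

Thus $D(s_{i+1})\in C_{x_{i+1}}$, and the norm of the projection has at least tripled.

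If (4.4) fails, repeated tripling produces an $s_i\le\tau$ with $D(s_i)\in C_{x_i}$ and $\delta<|D(s_i)|\le e^{2LT}\delta$. By (i), there is a $y\in M$ with $|y-x_i-D(s_i)|\le4\rho$. For small $\delta$, (4.3) gives $|\Pi_{x_i}(y-x_i)|\le|y-x_i|/(2\Lambda)$. Hence

$$\frac{|D(s_i)|}{\Lambda}\le|\Pi_{x_i}D(s_i)|\le4\rho+\frac{|D(s_i)|+4\rho}{2\Lambda}.$$

This forces $|D(s_i)|\le12\Lambda\rho\le\delta$, a contradiction. So (4.4) holds.

**Escape during one epoch.** Fix $\epsilon_0>0$. By (A6), choose $\kappa\in(0,1]$ with $\limsup_kP\{\sigma_k<\kappa\}<\epsilon_0$. Put

$$c_0=4(2d+1)L,\qquad q=\frac{\kappa^2}{2c_0^2},\qquad\Lambda=\max\Big\{\frac{2c_0}\kappa,\ \max_{x\in M}\|\Phi_x\|\Big\}.$$

Take $\delta,\epsilon,\rho$ as for (4.4), with $\rho\le\kappa/(4c_0)$ as well. Use the epochs of Section 3 with $\beta=2T$, and let $k=k(\tau)$.

Let $U$ be the event that $X^0$ stays within $\rho$ of $M$ throughout $[\tau^-,\tau]$. Let $B$ be the union of the events $B_j$ for the windows of this epoch. By Lemma 3, $P(B)\to0$.

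On an enlarged probability space, draw a second copy of $(\xi_{k-d},\dots,\xi_{k+d})$ from its conditional law given $\mathcal G_k$, conditionally independently of the first. Leave $X_0$ and the other inputs unchanged, and mark the resulting quantities with primes. The two experiments have the same law and share the variables generating $\mathcal F_k$. Therefore

$$P(U'\mid\mathcal F_k)=P(U\mid\mathcal F_k).\tag{4.6}$$

Choose, $\mathcal F_k$-measurably, a point $x_0\in M$ nearest to $X_{k-d}=X'_{k-d}$. Put $w_l=a_{k+l}/a_k$, which is admissible by (3.8), and let $W=W_k(x_0,w)$. Then

$$|W-W'|\le c_0,\qquad E\big[|\Pi_{x_0}(W-W')|^2\mid\mathcal F_k\big]\ge2\sigma_k^2.$$

Hence the event $\Theta=\{|\Pi_{x_0}(W-W')|\ge\kappa\}$ satisfies $P(\Theta\mid\mathcal F_k)\ge2q$ on $\{\sigma_k\ge\kappa\}$.

Take $\tau$ so large that $c_0a_k\le\rho$, and put $s_0=t_{k+d+1}$. On $U\cap U'$, both paths are within $2\rho$ of $x_0$ on $[t_{k-d},s_0]$. Their difference $D(s_0)=X'_{k+d+1}-X_{k+d+1}$ thus satisfies

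$$|D(s_0)|\le c_0a_k\le\delta,\qquad|D(s_0)-a_k(W-W')|\le2\rho c_0a_k\le\kappa a_k/2.$$

If $\Theta$ also occurs, then $|\Pi_{x_0}D(s_0)|\ge\kappa a_k/2$, and so $D(s_0)\in C_{x_0}$.

Conditions (i)–(iii) therefore hold on $U\cap U'\cap\Theta\cap B^c$. On that event, (3.8) and (4.4) give

$$2T\log(1/a_k)\le\tau-s_0\le T\Big(1+\log\frac{2\delta}{\kappa a_k}\Big).$$

This is false for large $\tau$, because $a_k\to0$. The event is then empty, so $1_U+1_{U'}\le2-1_\Theta+1_B$. Taking conditional expectations and using (4.6),

$$P(U^c\mid\mathcal F_k)\ge q\,1_{\{\sigma_k\ge\kappa\}}-P(B\mid\mathcal F_k).\tag{4.7}$$

**Repeated escapes.** Fix an integer $J$. Put $\tau_J=\tau$ and $\tau_{e-1}=\tau_e^-$ for $e=J,\dots,1$. Then $\tau_0\to\infty$ with $\tau$. Let $k_e$ and $U_e$ belong to the epoch ending at $\tau_e$, and let $Z$ count the $e$ for which $U_e$ fails.

By (3.8), $U_e\in\mathcal F_{k_{e+1}}$ for $e<J$. Thus the variables $1_{U_e^c}-P(U_e^c\mid\mathcal F_{k_e})$ are orthogonal. Their sum has absolute value less than $qJ/8$, except with probability at most $64/(q^2J)$.

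By Markov's inequality, for large $\tau$, at least $J/2$ of the $\sigma_{k_e}$ are at least $\kappa$, except with probability at most $2\epsilon_0$. The sum of the $J$ error terms in (4.7) tends to zero in mean. Consequently,

$$\limsup_{\tau\to\infty}P\{Z\le qJ/4\}\le2\epsilon_0+\frac{64}{q^2J}.\tag{4.8}$$

Note that $\rho$ and $q$ do not depend on $J$.

**Entrance into the stable set.** Return to the unmodified $Q$, and fix $\eta,T_0>0$. By (A1), choose $R$ with $\sup_nP\{|X_n|>R\}\le\epsilon_0$. Let $R'$ be given by Lemma 1(b), and $\delta'$ by Lemma 1(a) for $S$ and $\eta$. The compact set

$$K'=\{|x|\le R'\}\setminus\big(N_{\delta'}(S)\cup N_\rho(M)\big)$$

is disjoint from $\mathcal R$. Let $\nu$ be given by Lemma 1(c), and take $\epsilon'$ small enough for all three parts of that lemma. Fix $J$ so that $qJ/4\ge2\nu$ and $64/(q^2J)\le\epsilon_0$.

Put $\tau=\lfloor t_n-T_0\rfloor$ and $n'=m(\tau_0)$. For large $n$, the interval $[t_{n'},t_n+T_0]$ is covered by the $J$ epochs and a bounded number of further windows. Apply Lemmas 2 and 3 to $Q$ on $\{|x|\le R'+1\}$, with tolerance $\epsilon'/4$ and with a bound for $|Q|$ there as the slowness constant. All these windows are good outside an event whose probability tends to zero.

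Suppose that they are good, that $|X_{n'}|\le R$, and that $Z>2\nu$. By (3.4) and the uniform continuity of $A$, for large $n$ the path $X^0$ is an $\epsilon'$-solution on $[t_{n'},t_n+T_0]$ until it first reaches norm $R'+1$. By Lemma 1(b) it never does so, and its norm stays at most $R'$.

If the path avoided $N_{\delta'}(S)$ on $[\tau_0,\tau]$, it would visit $K'$ in more than $2\nu$ epochs. More than $\nu$ of these have indices of the same parity, and those visits are at least one unit apart. This contradicts Lemma 1(c). So the path enters $N_{\delta'}(S)$ by time $\tau$. By Lemma 1(a), it remains in $N_\eta(S)$ until $t_n+T_0$.

The excluded events have total probability at most $4\epsilon_0+o(1)$ as $n\to\infty$, and $\epsilon_0$ is arbitrary.

If $M$ is empty, use this last step alone, with $J=2\nu+1$ single windows in place of the epochs and $Z=J$. Only a bounded number of windows occur, so (3.3) is not needed. We have proved the following.

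**Theorem 1.** *Assume (3.1) and (A1)–(A4). If $M$ is not empty, assume also (A5)–(A7). Then, for all $T_0,\eta>0$,*

$$P\Big\{\sup_{|t|\le T_0}\mathrm{dist}\big(X^0(t_n+t),S\big)\ge\eta\Big\}\to0.\tag{4.9}$$

*In particular, $X_n\to S$ in probability.*

**Remark.** The case of empty $M$ contains the conclusion (4.7) of [1]. There $S$ is globally asymptotically stable, so (A4) follows from Lemma 1(b). The input condition of [1] is that $E[f(\xi_{n+k})\mid\xi_i,\,i\le n]\to Ef(\xi)$ as $n,k\to\infty$, for bounded continuous $f$. Even when read as convergence in probability, it implies (3.2). To see this, bound the covariance at lag $k$ by conditioning on the inputs up to time $n+\lfloor k/2\rfloor$. The modulus of continuity condition (A2) of [1] is not needed.

## 5. A Gradient Problem with Markov Inputs

Let $\{\xi_n\}$ be an irreducible aperiodic Markov chain on a finite set, and let $X_0$ be nonrandom. Then (A3) and (A7) hold, with $\xi$ having the stationary law. Let each $Q(\cdot,y)$ be continuously differentiable, and suppose that $A=\nabla F$, where $F(x)\to\infty$ as $|x|\to\infty$.

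Suppose that the critical set of $F$ is a finite disjoint union of compact connected $C^1$ manifolds, points being allowed. Each is to be of one of two kinds: it consists of local minima, or the Hessian has a constant positive number of negative eigenvalues along it. Let $S$ and $M$ be the unions of the first and second kinds. For $x\in M$, let $\Pi_x$ project onto the negative eigenspace of the Hessian. Assume that

$$\sup_n\mathrm{Var}\Big(\sum_{l<n}\Pi_xQ(x,\xi_l)\Big)=\infty\quad\text{for each }x\in M.\tag{5.1}$$

This holds whenever the asymptotic variance in some unstable direction is positive.

*Under these conditions and (A1), $X_n$ converges in probability to the set of local minima, for every gain sequence satisfying (3.1).* It remains to verify (A4)–(A6).

There are finitely many critical values. For any other value $c>\min F$, the set $\{F\le c\}$ is asymptotically stable, and globally so when $c$ is large. The set $S$ is asymptotically stable, with $F$ as a Lyapunov function near each component. If $p$ is not critical, choose a noncritical value $c$ with $F(\phi_1(p))<c<F(p)$. For small $\epsilon$, an $\epsilon$-solution starting near $p$ is in $\{F\le c\}$ at time one. By Lemma 1(a) it cannot return near $p$. This proves (A4).

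On $M$ we have $\Phi_x=\exp(-TF_{xx}(x))$. The negative eigenvalues are bounded away from zero, so $\Pi_x$ is continuous and (4.2) holds for large $T$. For $x,y\in M$,

$$0=\nabla F(y)-\nabla F(x)=F_{xx}(x)(y-x)+o(|y-x|),$$

which gives (4.3). This proves (A5).

For (A6), choose $m_0$ so that all transition probabilities in $m_0$ or more steps are positive. Call a word in the states admissible if its transitions have positive probability. Fix $x\in M$. There are two admissible words $y_0\dots y_h$ and $z_0\dots z_h$, with $y_0=z_0$ and $y_h=z_h$, along which the sums of $\Pi_xQ(x,\cdot)$ differ. Indeed, any long admissible word can be given prescribed ends by changing at most $2m_0$ letters. If no such pair existed, the sums along admissible words of equal length would therefore differ by a bounded amount, contrary to (5.1).

Choose a vector $v$ such that the numbers $\Delta_l=v\cdot\Pi_x[Q(x,y_l)-Q(x,z_l)]$ have positive sum. Let $w\in[0,2]^{\mathbb Z}$ with $w_0=1$. For $\lambda<1$ close to one,

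$$\sum_i\lambda^{|i|}\sum_lw_{i+l}\Delta_l=\sum_nw_n\sum_l\lambda^{|n-l|}\Delta_l>0,$$

because $\lambda^{|n-l|-|n|}$ lies between $\lambda^h$ and $\lambda^{-h}$. Hence, for some shift $i$,

$$\Pi_x\sum_lw_{i+l}[Q(x,y_l)-Q(x,z_l)]\ne0.\tag{5.2}$$

The pairs $(x,w)$ form a compact set in the product topology, and (5.2) is an open condition. So there are a finite list of pairs of words and shifts, and a $c>0$, such that for every $(x,w)$ some entry gives (5.2) norm at least $c$. Choose $d$ so that all the listed positions $i+l$ lie in $[-d+m_0,d-m_0]$.

Whatever the values of $\xi_{k-d-1}$ and $\xi_{k+d+1}$, the block between them has two admissible fillings which differ only by the exchange of the two words. Given $\mathcal G_k$, each has probability at least $p_*^{2d+2}$, where $p_*$ is the least positive transition probability. Thus $\sigma_k^2\ge c^2p_*^{4d+4}$, and (A6) holds.

## 6. Inputs with Slowly Decaying Covariances

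Consider the double well recursion

$$X_{n+1}=X_n-a_n(X_n^3-X_n+\xi_n),\qquad X_0=1,\qquad\xi_n=\zeta_n+b_n.\tag{6.1}$$

The $\zeta_n$ are independent symmetric signs. The sequence $b_n\in\{-1,0,1\}$ is independent of them, and $P\{b_n\ne0\}\to0$. All gains will be at most $1/11$. The update is then nondecreasing in $X_n$ on $[-2,2]$ and maps this interval into itself, so (A1) holds.

Here $A(x)=x^3-x$. Assumptions (A2), (A4) and (A5) hold with $S=\{-1,1\}$ and $M=\{0\}$, as in Section 5. Assumption (A6) holds with $d=0$ and $\sigma_k\ge1$.

First, Theorem 1 cannot be strengthened to convergence w.p.1. Take $b_n=0$ and $a_n=1/(11+\sqrt{\log(n+1)})$. By the second Borel–Cantelli lemma, w.p.1 there are infinitely many $h$ for which $[4^h,4^{h+1})$ contains a run of $h$ positive signs. The sum of the gains over such a run tends to infinity. Since $x-x^3-1<-1/2$ on $[-1,2]$, we have $X_n<-1$ infinitely often. Likewise $X_n>1$ infinitely often. Thus every point of $[-1,1]$ is a limit point w.p.1, although $X_n\to\{-1,1\}$ in probability.

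We now show that (A7) is sharp.

**Theorem 2.** *Let $\gamma(k)$ be a nonincreasing null sequence with $\sum\gamma(k)/k=\infty$. There are positive gains satisfying (3.1), and mean zero inputs of the form (6.1), such that (A1)–(A6) hold and*

$$\gamma_f(k)\le4\sup|f|^2\,\gamma(k),\qquad k\ge1,\tag{6.2}$$

*but, for every $\eta>0$,*

$$\limsup_nP\{|X_n|\le\eta\}\ge\frac3{32},\qquad\limsup_nP\big\{\big||X_n|-\tfrac12\big|\le\eta\big\}\ge\frac3{32}.\tag{6.3}$$

*Proof.* Put $\theta=\int_0^1(1-x+x^3)^{-1}dx$, so that $1<\theta<2$. For $b\in\{-1,0,1\}$, let $\psi_b$ be the time $\theta$ map of $\dot x=x-x^3-b$ on $[-2,2]$. Then $\psi_0$ fixes $-1$, $0$ and $1$, while $\psi_1(1)=\psi_{-1}(-1)=0$. The derivative of the vector field is at most one, so each $\psi_b$ has Lipschitz constant at most $e^\theta<8$.

We use the following consequence of Doob's and Gronwall's inequalities. Suppose that $\ell$ equal steps of total length $s$ are taken with $b_n=b$. Then the mean distance from the last iterate to the corresponding solution of $\dot x=x-x^3-b$, started at the first iterate, is at most

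$$C(s)\,\ell^{-1/2}.\tag{6.4}$$

A *block of order $u$* consists of $256^u$ steps of size $\theta\,256^{-u}$. On it, $b_n$ has a single random value. This value is $1$ or $-1$ with probability $p_u/2$ each, and zero otherwise, where $p_u=\gamma(256^u)$. Different blocks have independent values, and $b_n=0$ outside the blocks.

Two different inputs are independent unless they belong to the same block. In that case their lag $k$ is less than $256^u$, and the covariance of their images under $f$ is at most $4\sup|f|^2p_u\le4\sup|f|^2\gamma(k)$ in absolute value. This gives (6.2).

By monotonicity of $\gamma$, $\sum p_u=\infty$. For each $i\ge1$ we can therefore choose $i\le u_i\le v_i$ such that

$$\tfrac14\le s_i:=\sum_{u=u_i}^{v_i}p_u\le\tfrac12.$$

The sequences are built in rounds. Round $i$ has three stages.

*First stage.* Use $a_n=1/(n+11)$ and $b_n=0$. If this were continued forever, Theorem 1 would give $E\,\mathrm{dist}(X_n,S)\to0$. We may thus stop at a nonrandom time at which the iterate $Y_i$ satisfies

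$$E|Y_i-\hat Y_i|\le2^{-i}8^{-v_i},$$

where $\hat Y_i=1$ if $Y_i\ge0$, and $\hat Y_i=-1$ otherwise.

*Second stage.* Use blocks of orders $v_i,v_i-1,\dots,u_i$, in that order. Let $Z_i$ be the resulting iterate, and $\hat Z_i$ the image of $\hat Y_i$ under the corresponding maps $\psi_b$. By (6.4) and the Lipschitz bound,

$$E|Z_i-\hat Z_i|\le2^{-i}+C(\theta)\sum_{u\ge u_i}8^{u-u_i}16^{-u}=O(2^{-i}).$$

The probability that exactly one of these blocks has a nonzero value is at least $s_i(1-s_i)\ge3/16$. Given this, the value equals $\hat Y_i$ with probability $1/2$, and then $\hat Z_i=0$. Hence

$$P\{|Z_i|\le2^{-i/2}\}\ge\tfrac3{32}-o(1).\tag{6.5}$$

This is the first assertion of (6.3).

*Third stage.* Take one step of size $h_i=2^{-i/4}/11$. On the event in (6.5), the new iterate has absolute value $h_i(1+o(1))$, uniformly. Let $\theta_i$ be the time taken by $\dot x=x-x^3$ to go from $h_i$ to $1/2$. The travel time between $h_i(1+o(1))$ and $h_i$ is $o(1)$. So the solution started from the new iterate has absolute value $1/2+o(1)$ at time $\theta_i$.

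Finish the round with equal steps of total length $\theta_i$. Take them smaller than $h_i$, and so numerous that (6.4) is at most $2^{-i}$. The second assertion of (6.3) follows.

The gains tend to zero, and each round contributes at least $\theta$ to their sum. Also $P\{b_n\ne0\}\to0$, since $u_i\to\infty$. Thus (3.1) and (A3) hold. ∎

**Remark.** These inputs satisfy the conditional expectation condition of [1] in the sense of convergence in mean, and $Q$ can be made bounded without changing the iterates. Under that reading, the input condition of [1] does not by itself give convergence in probability to the equilibria, even with nondegenerate noise. The example uses nonmonotone gains and nonstationary inputs. We do not claim that (A7) is necessary for each particular gain sequence.

## 7. Conclusions

For iterates bounded in probability and a mean equation with a compact global attractor, linearly unstable traps which are excited by the inputs can be removed from the limit set without any regularity or rate condition on the gains. What is needed of the covariances is $\sum\gamma(k)/k<\infty$, and no monotone bound with a divergent series suffices for all gains. Traps with no linear instability, and inputs depending on the iterates, are not covered by the argument.
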